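# Variational Boosting Converges Beyond Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational boosting approximates a posterior by a mixture, adding one component at a time to reduce the reverse Kullback–Leibler (KL) divergence. Miller, Foti and Adams introduced the procedure and asked whether it converges. Existing guarantees require either bounded curvature, which fails for Gaussian components, or a target that is itself a mixture. We prove convergence to the best possible approximation for every target and every component family. After $k$ rounds, boosting is within $\log(1+4m/k)$ of the best mixture of $m$ components, and this rate is tight up to a constant factor. With Gaussian components, the divergence tends to zero whenever a single Gaussian has finite divergence, even if each round only performs a local search from a random start. In contrast, we show that no method built on linearized or residual subproblems has a rate that is uniform over component families. Our analysis rests on an observation from the study of weak-to-strong generalization: the cost of sparsifying a mixture in the first argument of a Bregman divergence does not depend on the second argument.

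## 1 Introduction

Variational inference approximates a target density $p$ by minimizing $D_{\mathrm{KL}}(q\|p)$ over a tractable family. Its accuracy is limited by that family, however much computation is available. Variational boosting [7, 16] aims to remove this limit by growing a mixture. In the algorithm of Miller, Foti and Adams [16], each round freezes the current mixture and fits one new component together with its weight. The authors leave open whether this sequence of optimizations converges [16, Section 5]. They note that convergence is known for the forward divergence $D_{\mathrm{KL}}(p\|q)$, but not for the reverse divergence that their algorithm minimizes.

The standard analysis of greedy algorithms [21] needs an objective of bounded curvature. The second derivative of $q\log q$ is $1/q$, so the curvature blows up when a new component puts mass where the current mixture has almost none. Yet that is what a new component must do to discover a missing mode. The assumption already fails for Gaussian components, which led Campbell and Li [2] to replace KL by the Hellinger distance in order to obtain a universal guarantee.

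In this work, we answer the question for the original algorithm and objective. Our starting point is the work of Mulgund and Pabbaraju [17] on weak-to-strong generalization. They project a teacher onto mixtures of $k$ students, with the mixture in the *first* argument of the KL divergence. They bound the price of using only $k$ students by a Jensen approximation gap in which the teacher does not appear, so no assumption on the teacher is needed. Variational boosting attempts the same projection, with the posterior as teacher. We show that the error of a single greedy step has a bound that involves neither the target nor the current mixture, and that this bound is controlled by the Jensen gap.

It follows that, up to a factor of 8 in the excess divergence, boosting does as well as sampling $k$ components from the best mixing measure, which it does not know. From this we obtain convergence for all targets and families, explicit rates, and an exact condition for consistency with Gaussian components. The argument only compares each round with a *random* component, so it also covers runs that never solve a nonconvex problem globally.

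We complement these results with two lower bounds. The first shows that our rate is tight. The second shows that the popular alternative, which fits each new component to a residual by ordinary variational inference, can need exponentially many rounds to improve appreciably on a single component.

## 2 Related Work

Guo et al. [7] and Locatello et al. [14] obtain $O(1/k)$ rates when the component densities are bounded away from zero. Later analyses use a bounded parameter space [15], a restricted Gaussian family [6], or local curvature estimates [4]. Campbell and Li [2] exhibit instances on which the residual method of [15] fails. Our Theorem 5.2 applies to every way of choosing the residuals and the regularization. Li and Barron [13] and Jerfel et al. [10] study the forward divergence under boundedness assumptions.

The closest result is due to Huix, Korba, Durmus and Moulines [9]. Suppose that $p$ is exactly a Gaussian location mixture with mixing measure $P$. They show that some mixture of $k$ components has divergence at most $(1+\chi^2(P))(1+\log k)/k$, with $\chi^2(P)$ as defined below. Their induction adds one component at a time, so it also applies to greedy fitting of such targets. Theorem 4.1 allows arbitrary targets and families, removes the logarithmic factor, and gives a bound in terms of the Jensen gap itself, which does not require $\chi^2(P)<\infty$.

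Several of our tools are classical. The sampling argument of [17] builds on Zeevi and Meir [20], and the underlying identity is the Bregman bias–variance decomposition [1]. Averaging a greedy step over a comparator goes back to Jones [11] and is used in [9, 13]. Our step sizes and recursions are those of Frank–Wolfe analyses [12, 21]. The quantity $R_P$ below is familiar from soft covering [8]. Our lower bounds use independent sets in the style of Feige's partition systems [5], and a hidden random structure as in oracle lower bounds for submodular optimization [18].

## 3 Preliminaries

### 3.1 Notation

All densities are probability densities with respect to a $\sigma$-finite measure $\mu$, and logarithms are natural. Let $\varphi(t):=t\log t$. Its Bregman divergence is
$$d(a,b):=\varphi(a)-a\log b-a+b\ge0,$$
with $d(0,0)=0$ and $d(a,0)=\infty$ for $a>0$. We write $D(q\|p):=\int d(q,p)\,d\mu$ for the KL divergence and $H$ for the binary entropy.

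The component family $\mathcal S$ is any jointly measurable family of densities. We write $\mathrm{co}^m\mathcal S$ for the mixtures of at most $m$ components and $\mathrm{co}\,\mathcal S$ for all finite mixtures. The infima of $D(\cdot\|p)$ over these sets are $\mathrm{OPT}_m$ and $\mathrm{OPT}$.

A *mixing measure* $P$ is a probability distribution over components. We let $S\sim P$ and $g_P:=\mathbb E S$, and write $\overline S^{(k)}$ for the average of $k$ independent copies of $S$. Define
$$\mathrm{Gap}(k;P):=\mathbb E\,D\big(\overline S^{(k)}\,\big\|\,g_P\big),\qquad \chi^2(P):=\int_{g_P>0}\frac{\mathrm{Var}(S)}{g_P}\,d\mu .$$
If $S\le M$ for a fixed function $M$, then $\mathbb ES^2\le Mg_P$, and hence
$$\chi^2(P)\le\int M\,d\mu-1. \tag{1}$$
In particular, $\chi^2(P)\le m-1$ when $P$ is supported on $m$ components.

### 3.2 Geometry of the Reverse KL Divergence

For $b>0$, the function $d(\cdot,b)-\varphi$ is affine. This gives the identity behind the sparsification lemma of [17].

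**Fact 3.1 (Target Independence).** For all $p$, $P$ and $k$,
$$\mathbb E\,D\big(\overline S^{(k)}\,\big\|\,p\big)=D(g_P\|p)+\mathrm{Gap}(k;P).$$

**Fact 3.2 (Pythagorean Inequality [3, 19]).** If $\mathrm{OPT}<\infty$, there is a unique density $q^*$, the generalized projection of $p$, such that $D(q\|p)\ge D(q\|q^*)+\mathrm{OPT}$ for all $q\in\mathrm{co}\,\mathcal S$.

We also use a domination bound. If $0\le f\le Cq$ for a density $q$, then convexity of $d(\cdot,b)$ gives
$$d(f,p)\le p+d(Cq,p),\qquad\text{where}\quad \int d(Cq,p)\,d\mu=C\,D(q\|p)+d(C,1). \tag{2}$$
So if a finite mixture has finite divergence, then so does each component of positive weight. We assume throughout that $\mathrm{OPT}_1<\infty$, since otherwise the objective is infinite on all of $\mathrm{co}\,\mathcal S$.

### 3.3 Variational Boosting

*Exact variational boosting* [16] starts from a best single component $q_1$. It then sets $q_j=(1-\alpha)q_{j-1}+\alpha s$, where $(\alpha,s)\in[0,1]\times\mathcal S$ minimizes the divergence to $p$. Minimizers need not exist, so we analyze a weaker requirement.

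**Definition 3.3.** Let $\alpha_j:=2/(j+1)$. Mixtures $q_j\in\mathrm{co}^j\mathcal S$ form a *boosting sequence* with slacks $\epsilon_j\ge0$ if, for all $j\ge1$,
$$D(q_j\|p)\le\inf_{s\in\mathcal S}D\big((1-\alpha_j)q_{j-1}+\alpha_js\,\big\|\,p\big)+\alpha_j\epsilon_j .$$
Since $\alpha_1=1$, the choice of $q_0$ is immaterial, and we take $q_0=p$. We write $\bar\epsilon_k:=\frac{2}{k(k+1)}\sum_{j\le k}j\epsilon_j$.

Exact boosting satisfies this definition with zero slack. So do the variants that fix the weight in advance or re-optimize all the weights. None of them needs the normalizing constant of $p$.

## 4 Main Results

Our first result should be compared with Fact 3.1. Full proofs are in the Appendix.

**Theorem 4.1 (Boosting Competes with Sampling).** Let $p$ be any target, $\mathcal S$ any family, and $(q_j)$ any boosting sequence. For every mixing measure $P$ and every $k\ge1$,
$$D(q_k\|p)\le D(g_P\|p)+\min\left\{8\,\mathrm{Gap}(k;P),\ \log\Big(1+\frac{4\chi^2(P)}{k+3}\Big)\right\}+\bar\epsilon_k .$$

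*Proof Sketch.* A greedy step does at least as well as adding a random component $S\sim P$. We show that for every current mixture $q$,
$$\mathbb E\,D\big((1-\alpha)q+\alpha S\,\big\|\,p\big)\le(1-\alpha)D(q\|p)+\alpha D(g_P\|p)+\alpha R_P(\alpha), \tag{3}$$
where
$$R_P(\alpha):=\int_{g_P>0}\mathbb E\left[S\log\Big(1-\alpha+\alpha\frac{S}{g_P}\Big)\right]d\mu .$$
The target cancels from (3), just as in Fact 3.1. The log-sum inequality then compares adding $S$ to $q$ with adding $S$ to $g_P$, so we never divide by $q$. Finally, we prove $R_P(1/k)\le2\,\mathrm{Gap}(k;P)$ and unroll the recursion. ∎

This answers the question of [16].

**Corollary 4.2 (Universal Convergence).** For all $k,m\ge1$, every boosting sequence satisfies
$$D(q_k\|p)\le\mathrm{OPT}_m+\log\Big(1+\frac{4(m-1)}{k+3}\Big)+\bar\epsilon_k .$$
If $\epsilon_j\to0$, then $D(q_k\|p)\to\mathrm{OPT}$ and $D(q_k\|q^*)\to0$.

*Proof.* Apply Theorem 4.1 and (1) to measures supported on $m$ components. If $\epsilon_j\to0$, then $\bar\epsilon_k\to0$. Letting $k\to\infty$ and then $m\to\infty$ gives the first limit. The second follows from Fact 3.2. ∎

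We note that the bound does not depend on the dimension, the tails of $p$, or the separation between its modes. Taking $m=k$ shows that freezing the earlier components costs less than $\log5$ nats compared with optimizing all $k$ jointly.

Like the earlier analyses, Definition 3.3 asks for a nearly global solution of a nonconvex subproblem. In practice, one initializes the new component and improves it locally. To model this, fix a distribution $Q$ over components and a start $q_1$ with $D(q_1\|p)<\infty$. A *random-start sequence* draws $S_j\sim Q$ independently of the past, and takes any mixture $q_j$ with
$$D(q_j\|p)\le\inf_{\alpha\in[0,1]}D\big((1-\alpha)q_{j-1}+\alpha S_j\,\big\|\,p\big).$$
A one-dimensional convex search over the weight, followed by any descent method, meets this requirement.

**Theorem 4.3 (Local Search Suffices).** If $\tau P\le Q$ as measures for some $\tau\in(0,1]$, then every random-start sequence satisfies
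$$\mathbb E\,D(q_k\|p)\le D(g_P\|p)+\frac{2D(q_1\|p)+4\chi^2(P)}{\tau(k-1)+2}.$$

*Proof Sketch.* With probability $\tau$, the initialization is a draw from $P$ and (3) applies. Otherwise the round does no harm. ∎

We now specialize to Gaussian components, with no restriction on their means or scales.

**Theorem 4.4 (Gaussian Boosting).** Let $p$ be any Lebesgue density on $\mathbb R^n$. Let $\mathcal S$ be the nondegenerate Gaussians with full, diagonal, or isotropic covariance. Suppose that $D(s_0\|p)<\infty$ for some $s_0\in\mathcal S$. Then the following hold:

1. (Global steps) Every boosting sequence with $\epsilon_j\to0$ has $D(q_k\|p)\to0$.
2. (Local steps) If $Q$ has a positive continuous density in the mean and covariance parameters, every random-start sequence has $D(q_k\|p)\to0$ almost surely.
3. (Rate) If $\nabla\log p$ is Lipschitz and $\int e^{a\|x\|}p(x)\,dx<\infty$ for some $a>0$, every boosting sequence with $\epsilon_j=O(1/j)$ has
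$$D(q_k\|p)=O\Big(\big((\log k)^n/k\big)^{4/(n+4)}\Big).$$

By (2), the hypothesis on $s_0$ is also necessary. It holds, for example, whenever $-\log p$ is bounded above by a polynomial. Thus Gaussian boosting converges to the posterior exactly when its first round has a finite objective.

## 5 Lower Bounds

### 5.1 Tightness of the Rate

**Theorem 5.1.** Let $c>0$.

1. There are a target, a family, and mixing measures $P_N$ with $\chi^2(P_N)\le c$ and $D(g_{P_N}\|p)\to0$, such that $\mathrm{OPT}_k\ge\frac12\log(1+c/k)$ for all $k$.
2. For every integer $m>c+1$, there are a target and a family with $\mathrm{OPT}_m=0$, on which every run of exact boosting has $D(q_k\|p)\ge\frac12\log(1+c/k)$ for all $k$.

Note that $\log(1+4c/(k+3))\le4\log(1+c/k)$. By the first part, no algorithm using $k$ components can improve the $\chi^2$ bound of Theorem 4.1 by more than a factor of 8. By the second, Corollary 4.2 describes the worst case of boosting to within the same factor.

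### 5.2 Residual Boosting

The methods of [4, 14, 15] replace the mixture objective by a simpler subproblem. On a finite domain, a *residual oracle* receives a real function $f$ and a weight $\lambda\ge0$, and returns a minimizer of
$$\sum_xs(x)\big(\lambda\log s(x)+f(x)\big)\qquad\text{over }s\in\mathcal S .$$
The case $\lambda=0$ is the Frank–Wolfe step. The case $\lambda>0$ is ordinary variational inference for a target proportional to $e^{-f/\lambda}$. The usual choice is $f=\log(q_{j-1}/p)$.

A *residual booster* is any algorithm that accesses $\mathcal S$ only through this oracle and outputs a mixture of the answers. It may know $p$, use randomness, and perform unlimited computation.

**Theorem 5.2 (Residual Boosting Has No Uniform Rate).** Fix $m\ge2$ and $\eta\in(0,\log2)$, and let $c:=\eta/(4\log m)$. Let $p$ be uniform on $N$ points, with $N$ sufficiently large. For every residual booster making at most $N^c$ calls, there are a compact family with $\mathrm{OPT}_m=0$ and $\mathrm{OPT}_1\le\log m$, and a residual oracle for it, such that the output $q$ satisfies
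$$D(q\|p)\ge\log m-\eta$$
with probability at least $1-\eta$.

*Proof Sketch.* We hide $m$ components, uniform on the parts of a random partition, among decoys that each carry a small spike. With high probability, every query prefers a decoy. Averaging $N^c$ decoys barely reduces the cost of their spikes. ∎

On $\{0,1\}^n$, a residual booster may therefore need $2^{\Omega(n)}$ calls to gain more than $\eta$ over a single component. On the same instance, exact variational boosting reaches divergence $\eta$ within $\lceil4m/\eta\rceil$ rounds.

## 6 Conclusion and Future Work

Variational boosting converges under the reverse KL divergence without any curvature assumption, provided each round evaluates the new component inside the mixture. Our results leave several questions. First, what is the best constant in place of 8? Second, the factor $\tau$ in Theorem 4.3 can be exponentially small in the dimension. For which targets does an adaptive initialization avoid this? Finally, we count rounds and not Monte Carlo samples. How many samples per round preserve the rate when the objective must be estimated?

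## A Appendix

### A.1 Proof of Theorem 4.1

We first relate $R_P$ to the Jensen gap at a single point.

**Lemma A.1.** Let $L\ge0$ have mean 1, and let $r(\alpha):=\mathbb E[L\log(1-\alpha+\alpha L)]$ for $\alpha\in(0,1]$. Then:

1. $0\le r(\alpha)\le\log(1+\alpha\,\mathrm{Var}L)$.
2. $r(\alpha)/\alpha$ is nonincreasing.
3. $r(1/k)\le2\,\mathbb E\,\varphi\big(\overline L^{(k)}\big)$ for every $k\ge1$.

*Proof.* If $\mathbb E\varphi(L)=\infty$, then $r(\alpha)$, $\mathrm{Var}L$ and $\mathbb E\varphi(\overline L^{(k)})$ are all infinite. So assume $\mathbb E\varphi(L)<\infty$. Let $T:=1-\alpha+\alpha L$, which has mean 1. Then
$$\alpha\,r(\alpha)=\mathbb E\varphi(T)+(1-\alpha)\,\mathbb E[-\log T], \tag{4}$$
where the last term is absent if $\alpha=1$. Both terms are nonnegative by Jensen's inequality. Jensen's inequality under the law with density $L$ gives $r(\alpha)\le\log\mathbb E[LT]=\log(1+\alpha\mathrm{Var}L)$. This proves the first claim. The second holds because $r$ is concave on $[0,1]$ with $r(0)=0$.

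The third claim is immediate for $k=1$, so let $k\ge2$ and $\alpha=1/k$. For $t\ge1-\alpha$,
$$(1-\alpha)(t-1-\log t)\le\varphi(t)-t+1 .$$
Indeed, both sides vanish at $t=1$ together with their first derivatives, and their second derivatives satisfy $(1-\alpha)/t^2\le1/t$. Taking expectations at $t=T$ and using (4) gives $r(1/k)\le2k\,\mathbb E\varphi(T)$.

Now let $L_1,\dots,L_k$ be independent copies of $L$, and let $T_i:=1-\alpha+\alpha L_i=\mathbb E[\overline L^{(k)}\mid L_i]$. Both $\overline L^{(k)}$ and $\prod_iT_i$ have mean 1. Nonnegativity of the KL divergence between these two densities gives
$$\mathbb E\,\varphi\big(\overline L^{(k)}\big)\ge\mathbb E\Big[\overline L^{(k)}\log\prod_iT_i\Big]=\sum_i\mathbb E[T_i\log T_i]=k\,\mathbb E\varphi(T).\qquad∎$$

Write $g=g_P$. At each $x$ with $0<g(x)<\infty$, let $r_x$ be the function of Lemma A.1 for $L=S(x)/g(x)$. Set $r_x:=0$ elsewhere. Then $R_P(\alpha)=\int g(x)\,r_x(\alpha)\,d\mu$. Integrating the lemma against $g$, and using Jensen's inequality for the first bound, we obtain
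$$R_P(\alpha)\le\log\big(1+\alpha\chi^2(P)\big), \tag{5}$$
$$R_P(\alpha)\le k\alpha\,R_P(1/k)\le2k\alpha\,\mathrm{Gap}(k;P)\qquad\text{for }\alpha\ge1/k. \tag{6}$$

**Lemma A.2 (One Step).** If $D(q\|p)$ and $D(g_P\|p)$ are finite, then (3) holds for every $\alpha\in(0,1]$.

*Proof.* Fix $x$ with $g(x)<\infty$, and abbreviate $q(x),g(x),S(x)$ by $q,g,S$. Let $Y:=(1-\alpha)q+\alpha S$. We claim that
$$\mathbb E\varphi(Y)\le(1-\alpha)\varphi(q)+\alpha\varphi(g)+\alpha g\,r_x(\alpha). \tag{7}$$
If $g=0$, then $S=0$ almost surely and (7) follows from convexity. If $\alpha=1$, it is an equality.

Otherwise, let $W:=(1-\alpha)g+\alpha S>0$. The log-sum inequality, applied to the two summands of $Y$ and of $W$, gives
$$Y\log\frac YW\le(1-\alpha)\,q\log\frac qg .$$
Adding $Y\log W$ to both sides,
$$\varphi(Y)\le(1-\alpha)\varphi(q)+(1-\alpha)\,q\log\frac Wg+\alpha S\log W .$$
Since $\mathbb EW=g$, we have $\mathbb E\log(W/g)\le0$. Also, $\mathbb E[S\log W]=\varphi(g)+g\,r_x(\alpha)$. This proves (7).

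We now restore the target. Since $\mathbb EY=(1-\alpha)q+\alpha g$, inequality (7) is preserved when an affine function is added to $\varphi$. Where $p(x)>0$, we may therefore replace $\varphi$ by $d(\cdot,p(x))$. At almost every point with $p(x)=0$, finiteness of the divergences forces $q=g=0$, and all terms vanish. The resulting integrands are nonnegative, so Tonelli's theorem gives (3). ∎

*Proof of Theorem 4.1.* We may assume that the right-hand side is finite. Let $\Delta_j:=D(q_j\|p)-D(g_P\|p)$. An infimum over components is at most the average over $S\sim P$. So, inductively, $\Delta_j$ is finite for $j\le k$, and Lemma A.2 gives
$$\Delta_j\le(1-\alpha_j)\Delta_{j-1}+\alpha_j\big(R_P(\alpha_j)+\epsilon_j\big).$$
Multiplying by $j(j+1)$,
$$j(j+1)\Delta_j\le(j-1)j\,\Delta_{j-1}+2j\big(R_P(\alpha_j)+\epsilon_j\big).$$
Let $w_j:=2j/(k(k+1))$, so that $\sum_{j\le k}w_j=1$. Telescoping yields
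$$\Delta_k\le\sum_{j\le k}w_jR_P(\alpha_j)+\bar\epsilon_k .$$
By concavity of $t\mapsto t/(t+1)$,
$$\sum_{j\le k}w_j\alpha_j=\frac4{k+1}\cdot\frac1k\sum_{j\le k}\frac j{j+1}\le\frac4{k+3}.$$
The $\chi^2$ bound now follows from (5) and concavity of the logarithm. Since $\alpha_j\ge1/k$ for $j\le k$, inequality (6) gives
$$\Delta_k\le4R_P(1/k)+\bar\epsilon_k\le8\,\mathrm{Gap}(k;P)+\bar\epsilon_k. \tag{8}$$
This completes the proof. ∎

### A.2 Proof of Theorem 4.3

Assume again that the right-hand side is finite. Let $h_j:=\mathbb E\,D(q_j\|p)-D(g_P\|p)$, and write $Q=\tau P+(1-\tau)P'$ for a probability measure $P'$. We bound the infimum over weights by using weight $\alpha$ for a draw from $P$ and weight $0$ for a draw from $P'$. Lemma A.2, applied conditionally on the past, and (5) give
$$h_{j+1}\le(1-\tau\alpha)h_j+\tau\alpha^2\chi^2(P)\qquad\text{for all }\alpha\in(0,1].$$
Let $A:=D(q_1\|p)+2\chi^2(P)$ and $t_j:=\tau(j-1)+2$. We show by induction that $h_j\le2A/t_j$. This is clear for $j=1$. Choosing $\alpha=2/t_j$,
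$$h_{j+1}\le\Big(1-\frac{2\tau}{t_j}\Big)\frac{2A}{t_j}+\frac{2\tau A}{t_j^2}=\frac{2A(t_j-\tau)}{t_j^2}\le\frac{2A}{t_j+\tau}=\frac{2A}{t_{j+1}}.\qquad∎$$

### A.3 Proof of Theorem 4.4

**Parts 1 and 2.** It suffices to find mixing measures $P$ with $\chi^2(P)<\infty$ and $D(g_P\|p)$ arbitrarily small, each having a bounded, compactly supported density on the parameter space. Part 1 then follows from Theorem 4.1. Each such $P$ also satisfies $\tau P\le Q$ for some $\tau>0$, so Theorem 4.3 gives $\mathbb E\,D(q_k\|p)\to0$. The divergence is nonincreasing along a random-start sequence, so Part 2 follows.

For large $N\ge1$, let $K_N:=\{x:\|x\|\le N,\ p(x)\le N\}$, and let $p_N$ be $p$ conditioned on $K_N$. Then
$$D(p_N\|p)=-\log\int_{K_N}p\ \longrightarrow\ 0 .$$
Fix $N$. Let $P_\sigma$ be the law of the component $\mathcal N(\theta,\sigma^2\Sigma)$. Here $\theta\sim p_N$, and $\Sigma$ is independent and uniform among matrices of the permitted form with $I/2\preceq\Sigma\preceq I$. This measure has a bounded, compactly supported parameter density. Its components are bounded by
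$$M_\sigma(x):=C\sigma^{-n}\exp\Big(-\frac{(\|x\|-N)_+^2}{2\sigma^2}\Big),$$
where $C$ depends only on $n$. Since $M_\sigma$ is integrable, (1) gives $\chi^2(P_\sigma)<\infty$.

The density $g_\sigma:=g_{P_\sigma}$ is the convolution of $p_N$ with an approximate identity. Hence $g_\sigma\to p_N$ in $L^1$, and almost everywhere along some sequence $\sigma\to0$. We have $g_\sigma\le\sup p_N$ everywhere. For $\|x\|\ge2N$, we also have
$$g_\sigma(x)\le C\sigma^{-n}e^{-\|x\|^2/(8\sigma^2)}\le C'e^{-\|x\|^2/(16\sigma^2)},\qquad C':=\sup_{\sigma>0}C\sigma^{-n}e^{-1/(4\sigma^2)} .$$
Therefore $g_\sigma\le C''s_0$ for all small $\sigma$, with $C''$ independent of $\sigma$. Since $D(s_0\|p)<\infty$, the target is positive almost everywhere, and (2) supplies an integrable bound on $d(g_\sigma,p)$. By dominated convergence, $D(g_\sigma\|p)\to D(p_N\|p)$ along the sequence. Taking $N$ large and then $\sigma$ small gives the required measures.

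**Part 3.** Let $v:=\nabla\log p$ be $\beta$-Lipschitz. Implied constants may depend on $p$ and $n$. For $0<t\le1/(8\beta)$, let $P$ be the law of $\mathcal N(\theta,tI)$ with $\theta\sim p$, and let $g=g_P$. We bound the two terms in $D(g\|p)+4R_P(1/k)$, as required by (8).

Smoothness gives
$$\big|\log p(x+h)-\log p(x)-\langle v(x),h\rangle\big|\le\beta\|h\|^2/2. \tag{9}$$
Integrating the resulting lower bound on $p(x+h)$ over $h$ shows that $p\le(\beta/2\pi)^{n/2}$. Taking $h=v(x)/\beta$ then shows that
$$p(x)\,e^{\|v(x)\|^2/(2\beta)}\le\sup p<\infty. \tag{10}$$
Now $g(x)=\mathbb E\,p(x+\sqrt tZ)$ for a standard Gaussian $Z$. By (9), using Jensen's inequality on the left and a Gaussian integral on the right,
$$e^{-\beta tn/2}\le\frac gp\le(1-\beta t)^{-n/2}\exp\Big(\frac{t\|v\|^2}{2(1-\beta t)}\Big).$$
Thus $|\log(g/p)|\le tw$, where $w:=\beta n+\|v\|^2$. By convexity in $t$,
$$|g/p-1|\le e^{tw}-1\le8\beta t\,e^{w/(8\beta)} .$$
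Together with (10), this gives
$$D(g\|p)\le\int p\,(g/p-1)^2=O(t^2)\int\sqrt p=O(t^2).$$
The last integral is finite by the Cauchy–Schwarz inequality and the exponential moment of $p$.

For the second term, let $b:=(2\pi t)^{-n/2}/k$, so that $S/k\le b$. Using $\log(1+y)\le\min\{y,\sqrt y\}$,
$$R_P(1/k)\le\int g\log(1+b/g)\le\int\min\{b,\sqrt{bg}\}.$$
The moment $\int e^{a\|x\|}g$ is bounded uniformly in $t$, so Cauchy–Schwarz gives $\int_{\|x\|>\rho}\sqrt g=O(e^{-a\rho/4})$. We split the integral at $\rho=(4/a)\log k$. For small $t$ we have $b\ge1/k$, and hence
$$R_P(1/k)=O\big(b(\log k)^n+\sqrt b/k\big)=O\big(t^{-n/2}(\log k)^n/k\big).$$
Choose $t=((\log k)^n/k)^{2/(n+4)}$ for large $k$. Since $\bar\epsilon_k=O(1/k)$, the claim follows from (8). ∎

### A.4 Proof of Theorem 5.1

Let $\mu$ be the law of independent uniform variables $x_0,x_1,\dots$ on $[0,1]$, and let $p\equiv1$. For $i\ge1$, define the *decoy*
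$$s_i(x):=(1+c)\,\mathbf 1\{x_i\le1/(1+c)\}.$$
Under $\mu$, the decoys are independent and identically distributed, with mean 1 and variance $c$. For $L=s_1$, the function in Lemma A.1 is $r(\alpha)=\log(1+\alpha c)$.

Consider a mixture $q$ of at most $k$ decoys, padded with zero weights to $k$ distinct ones. Its divergence is a convex symmetric function of the weights, so equal weights minimize it. By the third claim of Lemma A.1,
$$D(q\|p)\ge\mathbb E\,\varphi\big(\overline L^{(k)}\big)\ge\tfrac12\log(1+c/k). \tag{11}$$

For Part 1, let $\mathcal S$ consist of the decoys, and let $P_N$ be uniform on $s_1,\dots,s_N$. Then $\chi^2(P_N)\le c$ by (1), and $D(g_{P_N}\|p)\le\int(g_{P_N}-1)^2d\mu=c/N$.

For Part 2, add the components $u_\ell:=m\,\mathbf 1\{(\ell-1)/m\le x_0<\ell/m\}$ for $1\le\ell\le m$. Their average is $p$, so $\mathrm{OPT}_m=0$. We claim that exact boosting never gives any of them positive weight.

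Suppose the current mixture $q$ uses only decoys (in the first round, take $q=p$ and $\alpha=1$). Let $s_i$ be an unused decoy. Both $s_i$ and $u_\ell$ are independent of $q$ under $\mu$. Let $U$ be an independent uniform variable. Then $u_\ell$ is distributed as $Y:=m\mathbf 1\{U\le1/m\}$. Since $1/m<1/(1+c)$, the decoy $s_i$ is distributed as the conditional expectation of $Y$ given $\mathbf 1\{U\le1/(1+c)\}$, and this conditioning does not determine $Y$. Strict convexity of $\varphi$ gives
$$D\big((1-\alpha)q+\alpha s_i\,\big\|\,p\big)<D\big((1-\alpha)q+\alpha u_\ell\,\big\|\,p\big)\qquad\text{for all }\alpha\in(0,1].$$
The claim follows by induction. So $q_k$ is a mixture of at most $k$ decoys, and (11) applies. ∎

### A.5 Proof of Theorem 5.2

We use the following consequence of data processing. For any distributions $q,\rho$ and event $A$,
$$D(q\|\rho)\ge q(A)\log\frac1{\rho(A)}-H(q(A)). \tag{12}$$

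**The instance.** Let $\delta:=(\log m-\eta/2)/\log N$, which lies in $(0,1)$ for large $N$. The decoys are the compact set
$$\mathcal D:=\{s:\max_xs(x)\ge\delta\}.$$
Assign each point independently and uniformly to one of the classes $A_1,\dots,A_m$. For each nonempty class, let $u_\ell$ be uniform on $A_\ell$, and let $\mathcal S$ consist of $\mathcal D$ and these components. The target is a mixture of the $u_\ell$, so $\mathrm{OPT}_m=0$. The largest class shows that $\mathrm{OPT}_1\le\log m$.

Fix a residual oracle for $\mathcal D$. The oracle for $\mathcal S$ gives the same answer whenever that answer is also optimal over $\mathcal S$, and any minimizer otherwise.

**Every query prefers a decoy.** Fix the booster's random choices and run it against the oracle for $\mathcal D$. The resulting queries do not depend on the partition. A query with $\lambda=0$ is answered optimally over $\mathcal S$, because $\mathcal D$ contains all point masses.

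A query with $\lambda>0$ asks to minimize $D(s\|\rho)$ for the distribution $\rho\propto e^{-f/\lambda}$. Let $e$ be the point mass at a most likely point of $\rho$. Then $(1-\delta)\rho+\delta e$ is a decoy, and convexity gives
$$\min_{s\in\mathcal D}D(s\|\rho)\le\delta\,D(e\|\rho)\le\delta\log N=\log m-\eta/2. \tag{13}$$

Let $B:=\{x:\rho(x)\le N^{-1/2}\}$. At most $\sqrt N$ points lie outside $B$, and $\sum_{x\in B}\rho(x)^2\le N^{-1/2}$. Hoeffding's inequality gives, for each $\ell$,
$$\Pr\big[\rho(A_\ell\cap B)>1/m+N^{-1/8}\big]\le e^{-2N^{1/4}},\qquad\Pr\big[|A_\ell|<N/(2m)\big]\le e^{-N/(2m^2)} .$$
Outside these events, $u_\ell(A_\ell\cap B)\ge1-2m/\sqrt N$. Applying (12) to $A_\ell\cap B$ then gives $D(u_\ell\|\rho)\ge\log m-o(1)$, uniformly in $\rho$. For large $N$, this exceeds the bound in (13).

Take a union bound over the $m$ classes and at most $N^c$ queries. With probability $1-o(1)$, the run against $\mathcal S$ coincides with the run against $\mathcal D$. By averaging, some fixed partition has this property with probability at least $1-\eta$ over the booster's random choices.

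**Few decoys do not suffice.** In this event, the output $q$ is a mixture of at most $N^c$ decoys. Choose from each a point of mass at least $\delta$, and let $A$ be the set of chosen points. Then $q(A)\ge\delta$ and $p(A)\le N^{c-1}$.

For large $N$, the function $y\mapsto y(1-c)\log N-H(y)$ is increasing on $[\delta,1]$, since its derivative is at least $(1-c)\log N-\log(1/\delta)>0$. By (12),
$$D(q\|p)\ge(1-c)\,\delta\log N-H(\delta)\ge\log m-\tfrac34\eta-H(\delta).$$
Since $H(\delta)\to0$, this is at least $\log m-\eta$ for large $N$. ∎
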